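\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\lin}{\mathrm{lin}}

\title{Does the Margin Determine the Rate?\\
A Converse for the von Neumann--Gilbert Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given unit vectors whose convex hull contains the origin in its relative interior, the von Neumann--Gilbert algorithm approaches the origin by a factor of at most $\sqrt{1-\rho^2}$ per step, where $\rho$ is the magnitude of the affine margin. We ask whether the margin also limits how fast the algorithm can be, instance by instance. Let $q$ be the asymptotic convergence factor from the worst starting point, and let $d$ be the rank of the data. We first prove that $1-q\le 2^{O(d)}\rho^2$ on every instance. We then show that the exponential is necessary: there are instances with margin $2^{-\Omega(d)}$ on which every run, from every starting point and under every tie-breaking rule, has asymptotic factor at most $15/16$. Hence the supremum of $(1-q)/\rho^2$ in dimension $d$ is $2^{\Theta(d)}$. Both results also hold for matching pursuit and for the relaxation method that corrects the most violated inequality.
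\end{abstract}

\section{Introduction}

Let $A$ be a matrix whose columns $a_1,\dots,a_n$ are unit vectors. By Gordan's theorem, the system $A^\top w>\zeros$ has no solution exactly when the following problem has one:
\begin{equation}
\text{find } p\ge \zeros \text{ with } \|p\|_1=1 \text{ and } Ap=\zeros. \tag{D}
\end{equation}
A classical method for (D) is the von Neumann--Gilbert (VNG) algorithm \cite{D92,G66}, which is the Frank--Wolfe method with exact line search applied to $\|Ap\|^2$. From $w_0\in\conv(A)$ it repeats
\begin{flalign*}
&\text{(select)} & a &\in \arg\min_{a_i}\ w_t^\top a_i, &\\
&\text{(line search)} & w_{t+1} &\leftarrow \text{the point of the segment } [w_t,a] \text{ nearest to } \zeros. &
\end{flalign*}

Ramdas and Pe\~na \cite{RP16} single out the \emph{affine margin} of $A$ as the quantity that determines the rate of this algorithm, and they draw a parallel with the smallest positive singular value $\sigma^+_{\min}(A)$. The singular value determines a rate in the literal sense: on $\lin(A)$, the iteration $w\leftarrow(I-AA^\top/n)w$ has worst-case asymptotic factor exactly $1-\sigma^+_{\min}(A)^2/n$. What is proved for the margin is that a large margin makes VNG fast. This paper asks about the other direction: \emph{does a small margin force VNG to have a slow linear rate?}

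\paragraph{\textbf{Notation}}
We identify $A$ with its set of columns, and its span $\lin(A)$ with $\R^d$. Thus $d$ is the rank of $A$, whatever the ambient dimension. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $e_j$ is a standard basis vector. A \emph{run} is any sequence of iterates that an algorithm can produce, with ties broken arbitrarily. A run that reaches $\zeros$ stays there. A set $A$ is \emph{symmetric} if $A=-A$.

\subsection{Margin $\rho$ and Convergence Factor $q$}

For a unit vector $u\in\R^d$ let $h(u):=\max_i(-u^\top a_i)$, and put
\[
\rho:=\min_{\|u\|=1}h(u).
\]
We assume throughout that $\rho>0$, and we write $u_*$ for a minimizer. In the notation of \cite{RP16}, $\rho=|\rho_A^-|$. It is the radius of the largest ball of $\lin(A)$ that is centered at the origin and contained in $\conv(A)$ \cite[Proposition 3]{RP16}. The \emph{convergence factor} of $A$ is
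\[
q(A):=\sup\ \limsup_{t\to\infty}\|w_t\|^{1/t},
\]
where the supremum is over all VNG runs from all $w_0\in\conv(A)$.

\paragraph{\textbf{The Epelman--Freund Theorem}}
Every VNG step satisfies $\|w_{t+1}\|\le\sqrt{1-\rho^2}\,\|w_t\|$ \cite{EF00}; see also \cite{BT04,GM86,RP16}. Therefore
\begin{equation}\label{eq:EF}
1-q(A)\ \ge\ \rho^2/2 .
\end{equation}
Our question is how far \eqref{eq:EF} can be from equality.

\paragraph{\textbf{Matching Pursuit}}
Keeping the selection rule and changing the update to
\begin{equation}
w_{t+1}\leftarrow w_t-(w_t^\top a)\,a \tag{MP}
\end{equation}
gives the relaxation method for $A^\top w\ge\zeros$ \cite{MS54}. For symmetric $A$ this is matching pursuit \cite{MZ93}, or equivalently the greedy Kaczmarz method. It is scale invariant, it makes sense for any compact set of unit vectors, and it obeys the same one-step bound. It is also the limit of VNG near the origin; Locatello et al.\ \cite{LKTJ17} study this relation between the two methods.

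\paragraph{\textbf{Known Lower Bounds}}
The closest earlier result that we know is the dichotomy of Borodin and Kopeck\'a \cite[Theorem 1]{BK20}: in a Hilbert space, matching pursuit converges linearly if $\rho>0$, and arbitrarily slowly from suitable starting points if $\rho=0$. This does not limit the asymptotic rate when $\rho>0$. The lower bound in \cite{LKTJ17} concerns a single step, and involves $h$ at the current iterate rather than $\rho$. Klusowski and Siegel \cite{KS23} settle the worst-case sublinear rate of matching pursuit by constructing a hard dictionary, whereas we want a statement about every instance.

Some loss in the dimension is unavoidable. For $A=\{\pm e_1,\dots,\pm e_d\}$ we have $\rho^2=1/d$, and MP terminates in $d$ steps. We have not found an upper bound on $(1-q)/\rho^2$ in general dimension $d$ in the literature, or an example in which this ratio is superpolynomial.

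\subsection{Summary of Contributions}
\begin{itemize}
\item \textbf{Geometric}: In Sec.~\ref{sec:length} we follow the ratio between the length of the path that a run has yet to travel and its distance to the origin. Near the origin, this ratio can never fall by more than a factor $2^{O(d)}$.

\item \textbf{Analytic}: In Sec.~\ref{sec:converse} we deduce the converse $1-q(A)\le 2^{28d+5}\rho^2$ to \eqref{eq:EF}. We also show that one slow step near the origin limits the asymptotic rate of the entire run.

\item \textbf{Algorithmic}: In Sec.~\ref{sec:fast} we construct instances with $1-q(A)\ge\frac14e^{(d-5)/360}\rho^2$. They include instances with exponentially small margin and $q(A)\le 15/16$.
\end{itemize}
We close with what these results say about estimating the margin from observed runs.

\section{From Margins to Path Lengths}\label{sec:length}

Fix a VNG run. When $w_t\ne\zeros$, define
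\[
u_t:=\frac{w_t}{\|w_t\|},\qquad
\nu_t:=\frac{\|w_{t+1}-w_t\|}{\|w_t\|},\qquad
L_t:=\sum_{k\ge t}\|w_{k+1}-w_k\|,\qquad
M_t:=\frac{L_t}{\|w_t\|},
\]
and set $M_t:=0$ when $w_t=\zeros$. We call $M_t$ the \emph{detour} at time $t$. Comparing a residual with a sum of step lengths is a standard device for greedy algorithms \cite{BK20,DT96}. The next proposition collects the estimates of this kind that we need.

\begin{proposition}\label{prop:basic}
Whenever $w_t\neq\zeros$, the following hold.
\begin{enumerate}
\item $\|w_{t+1}\|^2=(1-\nu_t^2)\|w_t\|^2$ and $\nu_t\ge h(u_t)\ge\rho$.
\item $M_t\le 2/\rho$.
\item If $\|w_t\|\le\rho$, then $u^\top u_t\le 2h(u)M_t$ for every unit vector $u$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Let $a$ be the selected point, $r=\|w_t\|$ and $\mu=h(u_t)$. Since $w_t^\top a=-\mu r<0$, the line search stops in the interior of the segment, so $w_{t+1}\perp a-w_t$. This gives the identity, and also
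\[
\nu_t=\frac{u_t^\top(w_t-a)}{\|w_t-a\|}=\frac{r+\mu}{\sqrt{(r+\mu)^2+1-\mu^2}}.
\]
The right side is nondecreasing in $r$ and equals $\mu$ at $r=0$. In particular, $\|w_t\|$ decreases to $0$.

(2) By part 1, $\|w_k\|-\|w_{k+1}\|\ge\frac12\nu_k^2\|w_k\|\ge\frac\rho2\|w_{k+1}-w_k\|$. Sum over $k\ge t$.

(3) For $k\ge t$ write $w_k-w_{k+1}=\lambda(w_k-a)$, where $a$ is selected at time $k$. Since $\|w_k-a\|\ge1$, we have $0\le\lambda\le\|w_k-w_{k+1}\|$. Also $u^\top(w_k-a)\le\rho+h(u)\le2h(u)$. Hence $u^\top(w_k-w_{k+1})\le2h(u)\|w_k-w_{k+1}\|$. Sum over $k\ge t$.
\end{proof}

The run from $w_0=\rho u_*$ therefore has $\frac1{2\rho}\le M_0\le\frac2\rho$, so the margin determines the largest \emph{initial} detour up to a factor of four. The difficulty is that $M_t$ may decrease later. We will show that each substantial decrease uses up a new direction in $\R^d$. To count directions we use a soft form of Rankin's bound on pairwise non-acute vectors \cite{R55}, proved by the usual trace estimate for the rank.

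\begin{proposition}\label{prop:rank}
Let $v_1,\dots,v_k\in\R^d$ be unit vectors with $\sum_{j\ne i}\max\{v_i^\top v_j,0\}<\frac12$ for each $i$. Then $k<3d$.
\end{proposition}
\begin{proof}
The entries of the Gram matrix $G$ have a nonnegative sum, so $\sum_{i,j}|G_{ij}|\le2\sum_{i,j}\max\{G_{ij},0\}<3k$. Since $G$ has rank at most $d$ and $|G_{ij}|\le 1$,
\[
k^2=(\mathrm{tr}\,G)^2\le d\sum_{i,j}G_{ij}^2<3kd.\qedhere
\]
\end{proof}

From now on, $\Lambda:=25^{3d}\le2^{14d}$.

\begin{theorem}\label{thm:detour}
If $\|w_0\|\le\rho$ and $M_0\ge\Lambda$, then $M_t\ge M_0/\Lambda$ for all $t$.
\end{theorem}
\begin{proof}
When $w_t\neq\zeros$, the definitions and Proposition~\ref{prop:basic}(1) give
\[
M_t=\nu_t+\sqrt{1-\nu_t^2}\;M_{t+1}.
\]
By Cauchy--Schwarz, and by $\sqrt{1-\nu_t^2}\le1-\nu_t^2/2$, respectively,
\begin{equation}\label{eq:two}
M_t^2\le1+M_{t+1}^2,\qquad\text{and}\qquad M_{t+1}\le M_t\ \Rightarrow\ \nu_tM_t\le2 .
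\end{equation}
Put $\ell_j=M_0/25^j\ge1$ for $j=1,\dots,3d$, and suppose that the detour falls below $\ell_{3d}=M_0/\Lambda$. Then for each $j$ there is a time $t_j$ with $M_{t_j}\ge\ell_j>M_{t_j+1}$. Let $v_j=u_{t_j}$. By \eqref{eq:two},
\[
M_{t_j}\le\sqrt2\,\ell_j,\qquad h(v_j)\le\nu_{t_j}\le2/\ell_j .
\]
For $i<j$, Proposition~\ref{prop:basic}(3) now yields
\[
v_i^\top v_j\le2h(v_i)M_{t_j}\le4\sqrt2\cdot25^{-(j-i)}.
\]
Each sum in Proposition~\ref{prop:rank} is thus at most $8\sqrt2/24<\frac12$. This is impossible for $3d$ vectors.
\end{proof}

\section{A Converse Theorem with Margins}\label{sec:converse}

A run with a large detour may still take occasional long steps. The next proposition shows that it is slow on average.

\begin{proposition}\label{prop:slow}
If $\|w_0\|\le\rho$ and $M_0\ge2\Lambda$, then for all $t$,
\[
\|w_t\|\ \ge\ \Big(\frac{\rho M_0}{2}\Big)^2\exp\Big(-\frac{8\Lambda^2}{M_0^2}\,t\Big)\|w_0\|.
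\]
\end{proposition}
\begin{proof}
Let $\ell=M_0/\Lambda\ge2$. By Theorem~\ref{thm:detour}, $M_k\ge\ell$ for all $k$. Hence the run never reaches $\zeros$, and $\nu_k/M_k\le\frac12$. From $L_{k+1}=(1-\nu_k/M_k)L_k$ we get
\[
\ln\frac{L_k}{L_{k+1}}\le\frac{2\nu_k}{\ell}\le\frac{\nu_k^2}{4}+\frac4{\ell^2}.
\]
Let $E=\ln(\|w_0\|/\|w_t\|)$, so that $E\ge\frac12\sum_{k<t}\nu_k^2$. Summing over $k<t$,
\[
E+\ln\frac{M_0}{M_t}=\ln\frac{L_0}{L_t}\le\frac E2+\frac{4t}{\ell^2}.
\]
Since $M_t\le2/\rho$, it follows that $E\le2\ln\frac{2}{\rho M_0}+8t/\ell^2$.
\end{proof}

\begin{theorem}\label{thm:converse}
Every instance of rank $d$ with $\rho>0$ satisfies
\[
\tfrac12\rho^2\ \le\ 1-q(A)\ \le\ 2^{28d+5}\rho^2 .
\]
Moreover, if $\rho\le1/(4\Lambda)$, then every run from $w_0=\rho u_*$ satisfies
$\|w_t\|\ge\frac{\rho}{16}\exp(-32\Lambda^2\rho^2t)$ for all $t$.
\end{theorem}
\begin{proof}
The left inequality is \eqref{eq:EF}. If $\rho\le1/(4\Lambda)$, a run from $\rho u_*$ has $M_0\ge1/(2\rho)\ge2\Lambda$, and Proposition~\ref{prop:slow} gives the last claim. Hence $1-q(A)\le32\Lambda^2\rho^2$. If $\rho>1/(4\Lambda)$, this inequality holds because its right side exceeds $1$.
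\end{proof}

The bound does not depend on the number of points. The same argument also applies to each individual run.

\begin{corollary}\label{cor:step}
For every run and every time $s$ with $0<\|w_s\|\le\rho$,
\[
\liminf_{t\to\infty}\|w_t\|^{1/t}\ \ge\ 1-2^{28d+5}\,\nu_s^2 .
\]
If $u_*^\top u_s>0$, the same holds with $\rho/(u_*^\top u_s)$ in place of $\nu_s$.
\end{corollary}
\begin{proof}
The $\liminf$ is at least $1-8\Lambda^2/M_s^2$. This follows from Proposition~\ref{prop:slow}, applied from time $s$, if $M_s\ge2\Lambda$, and it is trivial otherwise. Now bound $M_s$ from below by Proposition~\ref{prop:basic}(3), with $u=u_s$ or with $u=u_*$.
\end{proof}

The first statement has a classical model. For steepest descent with exact line search on a positive definite quadratic, the ratios of successive errors in function value never decrease, so a slow step is followed only by slow steps \cite{A59,PWZ06}. Corollary~\ref{cor:step} is an analogue for VNG, in the long run and up to a factor $2^{O(d)}$. The second statement shows that the slow starting points fill a whole sector of the inscribed ball.

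For MP we have $\nu_t=h(u_t)$ and $u^\top(w_k-w_{k+1})\le h(u)\|w_k-w_{k+1}\|$. So Proposition~\ref{prop:basic}, and all that we derived from it, holds for MP with no restriction on the norm of the starting point.

\section{The VNG Algorithm: Outrunning the Margin}\label{sec:fast}

The proof of Theorem~\ref{thm:detour} allows a run to gain a constant factor in speed for each dimension. One might expect this to be an artifact, since $q(A)$ is a supremum and a single run that remains slow would keep it near $1$. In fact, all runs can be forced to make these gains.

\begin{theorem}\label{thm:fast}
For every $d\ge3$ and $0<\sigma\le\frac14$, there is a finite symmetric set $A$ of unit vectors spanning $\R^d$ such that
\[
0<\rho^2\le\sigma\,e^{-(d-5)/360}\qquad\text{and}\qquad q(A)\le1-\sigma/4 .
\]
Every MP run on $A$ also satisfies $\limsup_t\|w_t\|^{1/t}\le1-\sigma/4$.
\end{theorem}

Taking $\sigma=\frac14$ gives $q(A)\le\frac{15}{16}$ with an exponentially small margin. Letting $\sigma\to0$ shows that the exponential gap persists for arbitrarily small margins in a fixed dimension.

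The proof occupies the rest of this section. We first build three infinite families of points that MP visits in turn. The first step of each cycle involves a tie, and the way it is broken acts as a control. This control can move the iterate from a slow coordinate to a slightly faster one. We then delete every point that breaks the tie badly, and finally pass to a finite subset.

\subsection{A Cycle of Three Steps}

Let $m=\lfloor d/3\rfloor$, and write points of $\R^d$ as $w=(x,y)$ with $x\in X=\R^{d-m}$ and $y\in Y=\R^m$. Put $\sigma_j=\sigma\,(119/120)^{j-1}$ for $j=1,\dots,m$, and define the diagonal matrices
\[
S=\mathrm{diag}(\sqrt{\sigma_j}),\qquad C=(I+S^2)^{-1/2},\qquad\bar C=(I+\tfrac9{16}S^2)^{-1/2}.
\]
They satisfy $\frac45I\preceq C^2\preceq I$ and $\frac78I\preceq\bar C^2\preceq I$. Since $\dim X\ge2m$, we can fix linear isometries $\bar U,U_0:\R^m\to X$ with $\bar U^\top U_0=-\frac12I$. Let $\cU$ be the compact set of linear isometries $U:\R^m\to X$ with $\|U-U_0\|\le\frac1{20}$. The maps
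\[
F_Uv=(UCv,\ SCv),\qquad\bar Fv=(\bar U\bar Cv,\ \tfrac34S\bar Cv)
\]
are isometries from $\R^m$ to $\R^d$, with adjoints
\[
F_U^\top w=C(U^\top x+Sy),\qquad\bar F^\top w=\bar C(\bar U^\top x+\tfrac34Sy).
\]
We use three symmetric families of unit vectors. The \emph{score} of a family at $w$ is the maximum of $|w^\top a|$ over its members.
\begin{center}
\begin{tabular}{lll}
family & members & score at $w=(x,y)$\\ \hline
write & $F_Uv$, with $U\in\cU$ and $\|v\|=1$ & $\max_{U\in\cU}\|F_U^\top w\|$\\
transfer & $\bar Fv$, with $\|v\|=1$ & $\|\bar F^\top w\|$\\
erase & $(b,\zeros)$, with $\|b\|=1$ & $\|x\|$
\end{tabular}
\end{center}
An MP step that selects a transfer point applies $I-\bar F\bar F^\top$. One that selects an erase point maps $(x,y)$ to $(\zeros,y)$. Finally, let
\[
\phi(s)=\frac{1-\frac38s}{(1+s)(1+\frac9{16}s)} .
\]
On $[0,\frac14]$ this is a product of three factors with values in $(0,1]$ and Lipschitz constants $\frac38$, $1$ and $\frac9{16}$. So $\phi$ is positive and $2$-Lipschitz there. Also $\phi(s)<\frac{1-s^2}{1+s}=1-s$ for $0<s\le\frac14$.

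\begin{proposition}\label{prop:cycle}
Let $y\ne\zeros$ and $U\in\cU$. Put $w=(\zeros,y)$, $w'=(I-F_UF_U^\top)w$ and $w''=(I-\bar F\bar F^\top)w'$. The strictly largest score belongs to the write family at $w$, to the transfer family at $w'$, and to the erase family at $w''$. The $Y$-component of $w''$ is
\begin{equation}\label{eq:Phi}
\Phi_Uy=\phi(S^2)y-\tfrac34S\bar C^2\xi,\qquad\text{where}\quad z=SC^2y,\quad\xi=\bar U^\top(U_0-U)z .
\end{equation}
\end{proposition}
\begin{proof}
\textbf{(1) At $w$.} The write score is $\|CSy\|\ge\sqrt{4/5}\,\|Sy\|$. The transfer score is at most $\frac34\|Sy\|$, and the erase score is $0$.

\medskip\noindent
\textbf{(2) At $w'$.} Since $I-S^2C^2=C^2$, we have $w'=(-Uz,\ C^2y)$. The erase score is $\|z\|>0$. For any $U'\in\cU$,
\begin{equation}\label{eq:write}
\|F_{U'}^\top w'\|=\|CU'^\top(U'-U)z\|\le\tfrac1{10}\|z\| .
\end{equation}
Next, $\bar F^\top w'=\bar C(\frac54z+\xi)$, with $\|\xi\|\le\frac1{20}\|z\|$. Let $g=\bar C^2(\frac54z+\xi)$. The transfer score is at least $\|g\|\ge\frac78\cdot\frac65\|z\|>\|z\|$.

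\medskip\noindent
\textbf{(3) At $w''$.} We have $w''=(-Uz-\bar Ug,\ C^2y-\frac34Sg)$, and the transfer score is $0$. Since
\[
\|U_0z+\bar Ug\|^2=\|z\|^2-z^\top g+\|g\|^2\ge\tfrac34\|g\|^2,
\]
the erase score is at least $(\frac{\sqrt3}2-\frac1{20})\|g\|>0.8\|g\|$. For $U'\in\cU$,
\[
F_{U'}^\top w''=F_{U'}^\top w'-C\big(U'^\top\bar U+\tfrac34S^2\big)g .
\]
The matrix in parentheses is within $\frac1{20}$ of $-\frac12I+\frac34S^2$, whose norm is at most $\frac12$. Together with \eqref{eq:write}, this bounds the write score by $0.65\|g\|$.

Substituting $g$ into $C^2y-\frac34Sg$ gives \eqref{eq:Phi}, because $I-\frac{15}{16}S^2\bar C^2=\bar C^2(I-\frac38S^2)$.
\end{proof}

Each $\Phi_U$ is linear, and $\|\Phi_U\|\le1$ because it comes from three orthogonal projections. With $U=U_0$, coordinate $j$ is multiplied by $\phi(\sigma_j)$ in each cycle, so $e_1$ is the fastest direction and $e_m$ the slowest. All $U\in\cU$ are tied at $w$, since $F_U^\top w=CSy$ does not depend on $U$.

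\subsection{Steering with Ties}

\begin{proposition}\label{prop:steer}
For every $y\in\R^m$ there are $U_1,\dots,U_k\in\cU$ such that $\Phi_{U_k}\cdots\Phi_{U_1}y$ is a multiple of $e_1$.
\end{proposition}
\begin{proof}
We first show that every $\xi$ with $\|\xi\|\le\|z\|/30$ arises in \eqref{eq:Phi} from some $U\in\cU$. By scaling, assume $\|z\|=1$. Write $U_0z=-\frac12\bar Uz+\frac{\sqrt3}2b$, where $b$ is a unit vector orthogonal to the range of $\bar U$. Consider the unit vector
\[
x=-\bar U\big(\tfrac12z+\xi\big)+\sqrt{1-\|\tfrac12z+\xi\|^2}\;b .
\]
Since $r\mapsto\sqrt{1-r^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$, we have $\|x-U_0z\|\le\sqrt2\|\xi\|\le\frac1{20}$. Let $R$ be the plane rotation of $X$ that takes $U_0z$ to $x$, so that $\|R-I\|=\|x-U_0z\|$. Then $U=RU_0$ lies in $\cU$, and $\bar U^\top(U_0-U)z=\xi$.

Now suppose that the last nonzero coordinate of $y$ has index $j\ge2$. Repeatedly use $\xi=\pm\frac{\|z\|}{30}e_{j-1}$, with the sign that enlarges $|y_{j-1}|$. Coordinates after the $j$-th remain zero. Each cycle multiplies $y_j$ by
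\[
\phi(\sigma_j)\le\phi(\sigma_{j-1})+\tfrac1{60}\sigma_{j-1}.
\]
The first cycle makes $y_{j-1}$ nonzero. Since $\|z\|\ge\frac45\sqrt{\sigma_{j-1}}\,|y_{j-1}|$, each later cycle multiplies $|y_{j-1}|$ by at least
\[
\phi(\sigma_{j-1})+\tfrac34\cdot\tfrac78\cdot\tfrac1{30}\cdot\tfrac45\,\sigma_{j-1}
=\phi(\sigma_{j-1})+\tfrac7{400}\sigma_{j-1}.
\]
As $\frac7{400}>\frac1{60}$, the ratio $|y_j|/|y_{j-1}|$ tends to $0$, and so does $|y_j|/\|z\|$. After finitely many cycles, an admissible $\xi$ parallel to $e_j$ therefore sets $y_j$ exactly to zero. Induction on $j$ completes the proof.
\end{proof}

A data set can only encode a choice of $U$ that depends on the current $y$. We obtain such a feedback rule from a value function, as is customary in control theory \cite{JM17,KT04}. Let $\theta=1-\sigma$, so that $\phi(\sigma_1)<\theta$.

\begin{proposition}\label{prop:V}
There are a constant $B$ and a continuous function $V:\R^m\to\R$ such that, for all $y\in\R^m$ and $c\in\R$,
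\[
V(cy)=|c|V(y),\qquad\|y\|\le V(y)\le B\|y\|,\qquad\min_{U\in\cU}V(\Phi_Uy)\le\theta V(y).
\]
\end{proposition}
\begin{proof}
Define $V(y)=\inf\sum_{k\ge0}\theta^{-k}\|y^{(k)}\|$, where $y^{(0)}=y$, $y^{(k)}=\Phi_{U_k}y^{(k-1)}$, and the infimum is over all sequences $U_1,U_2,\dots$ in $\cU$. Homogeneity and the lower bound are clear.

For a unit vector $y$, apply Proposition~\ref{prop:steer} and then use $U_0$ repeatedly. Since $\phi(\sigma_1)<\theta$, this gives a finite sequence with $\theta^{-k}\|y^{(k)}\|<\frac12$. The same sequence works near $y$. By compactness of the sphere, we can therefore take $k\le k_0$ for all $y$. Concatenating such sequences gives $V(y)\le B\|y\|$ with $B=2k_0\theta^{-k_0}$.

Let $V_k(y)$ be the minimum of the sum of the first $k+1$ terms. It is continuous because $\cU$ is compact, and $V_k\le V$. In a minimizing sum, some term is at most $B\|y\|/(k+1)$. Restarting from that term shows that $V(y)\le V_k(y)+B^2\|y\|/(k+1)$. Thus $V_k\to V$ uniformly on bounded sets, and $V$ is continuous.

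Finally, the definition gives $V(y)=\|y\|+\theta^{-1}\inf_UV(\Phi_Uy)$, and continuity shows that the infimum is attained.
\end{proof}

\subsection{From Controls to Data Points}

Let $\cA$ consist of all transfer points, all erase points, and only the following write points:
\begin{equation}\label{eq:keep}
\big\{F_UCSy\ :\ \|CSy\|=1,\ U\in\cU,\ V(\Phi_Uy)\le\theta V(y)\big\}.
\end{equation}
By Proposition~\ref{prop:V}, $\cA$ is compact and symmetric, and for every unit $v\in\R^m$ it contains $F_Uv$ for at least one $U\in\cU$. The transfer and erase points span $\R^d$. Hence there is a $\rho_0>0$ such that
\[
\lambda(w):=\max_{a\in\cA}|w^\top a|\ge\rho_0\|w\|\qquad\text{for all } w .
\]

\begin{proposition}\label{prop:all}
There is a constant $K$ such that every MP run on $\cA$ satisfies $\|w_t\|\le K(1-\sigma/3)^t\|w_0\|$ for all $t$.
\end{proposition}
\begin{proof}
We divide the run at its first erase step, if it has one.

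\medskip\noindent
\textbf{(1) After the first erase step.} The iterate has the form $(\zeros,y)$, and we may assume $y\ne\zeros$. Its inner product with a point $F_UCSy'$ of \eqref{eq:keep} is $(CSy')^\top CSy$. The absolute value of this attains its maximum $\|CSy\|$ exactly when $y'$ is parallel to $y$. By Proposition~\ref{prop:cycle}, the next step therefore applies $I-F_UF_U^\top$ for some $U$ with $V(\Phi_Uy)\le\theta V(y)$. Deleting write points cannot raise the write score, so the following two steps are a transfer and an erase. They lead to $(\zeros,\Phi_Uy)$. After $i$ such cycles, the norm is at most
\[
\theta^iV(y)\le B(1-\sigma/3)^{3i}\|y\|.
\]

\noindent
\textbf{(2) Before the first erase step.} Write $F_0=F_{U_0}$, and let $\Pi$ be the orthogonal projector onto the sum of the ranges of $F_0$ and $\bar F$. The matrix $F_0^\top\bar F=C(-\frac12I+\frac34S^2)\bar C$ has norm at most $\frac12$. So the Gram matrix of $[F_0\ \ \bar F]$ has eigenvalues at least $\frac12$, and
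\[
\|\Pi w\|^2\le2\big(\|F_0^\top w\|^2+\|\bar F^\top w\|^2\big).
\]
Let $w=(x,y)$ and $\lambda=\lambda(w)$. Then $\|x\|\le\lambda$ and $\|\bar F^\top w\|\le\lambda$. Each unit vector $F_0v$ differs from a point of $\cA$ by a vector of $X\times\{\zeros\}$ of length at most $\frac1{20}$. Hence $\|F_0^\top w\|\le1.05\lambda$, and so $\|\Pi w\|\le2.06\lambda$.

Suppose that the step from $w$ uses a write or transfer point $a$, and choose its sign so that $w^\top a=\lambda$. Then $a=a_0+b$, where $\Pi a_0=a_0$, $b\in X\times\{\zeros\}$ and $\|b\|\le\frac1{20}$. Therefore
\begin{equation}\label{eq:Pi}
(\Pi w)^\top a=\lambda-(w-\Pi w)^\top b\ \ge\ \lambda-\tfrac1{20}\big(\|x\|+\|\Pi w\|\big)\ \ge\ 0.847\lambda .
\end{equation}
The next iterate $w-\lambda a$ thus satisfies
\[
\|\Pi(w-\lambda a)\|^2\le\|\Pi w\|^2-0.694\lambda^2\le\Big(1-\frac{0.694}{2.06^2}\Big)\|\Pi w\|^2\le\Big(\frac{11}{12}\Big)^2\|\Pi w\|^2 .
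\]
Also, \eqref{eq:Pi} gives $\rho_0\|w\|\le\lambda\le2\|\Pi w\|$. So if none of the steps from $w_0,\dots,w_t$ is an erase, then $\|w_t\|\le\frac2{\rho_0}(\frac{11}{12})^t\|w_0\|$. Note that $\frac{11}{12}\le1-\sigma/3$.

\medskip
Norms never increase along a run. The two steps at the junction, and the steps inside a cycle, therefore cost only a constant factor. Multiplying the two estimates proves the claim.
\end{proof}

\subsection{From Matching Pursuit to VNG}

\begin{proposition}\label{prop:limit}
Let $\cA$ be any compact symmetric set of unit vectors spanning $\R^d$. Let $N\ge1$ and $0<r<1$, and suppose that every MP run on $\cA$ with $\|w_0\|=1$ has $\|w_N\|<r^N$. Then there is a $\delta>0$ such that every finite set $A$ of unit vectors within Hausdorff distance $\delta$ of $\cA$ spans $\R^d$, has $\rho>0$, and satisfies $q(A)\le r$. The same bound holds for the asymptotic factor of MP runs on $A$.
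\end{proposition}
\begin{proof}
Passing from $\cA$ to $A$ changes $h$ by at most $\delta$, so $h$ is positive on the unit sphere of $\R^d$ when $\delta$ is small. We claim that, for small $\delta$, every VNG run on such an $A$ with $\|w_0\|\le\delta$ has $\|w_N\|\le r^N\|w_0\|$. This suffices, since every run eventually enters the $\delta$-ball and remains there.

If the claim fails, there are sets $A^k\to\cA$ and runs $(w_t^k)_t$ that violate it, with $0<\|w^k_0\|\to0$. Let $a_t^k$ be the selected points, and let $v_t^k=w_t^k/\|w_0^k\|$. Then $\|v_t^k\|\le1$, and
\[
v_{t+1}^k=v_t^k-\frac{(v_t^k)^\top(a_t^k-w_t^k)}{\|a_t^k-w_t^k\|^2}\,(a_t^k-w_t^k).
\]
Pass to a subsequence along which $v_t^k\to v_t$ and $a_t^k\to\hat a_t\in\cA$ for all $t\le N$. By Hausdorff convergence, $\hat a_t$ minimizes $v_t^\top a$ over $\cA$. Since $w_t^k\to\zeros$, we get $v_{t+1}=v_t-(v_t^\top\hat a_t)\hat a_t$. So $v_0,\dots,v_N$ begins an MP run on $\cA$ with $\|v_0\|=1$ and $\|v_N\|\ge r^N$, a contradiction. For MP on $A$, use the same argument with $a_t^k$ in place of $a_t^k-w_t^k$.
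\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Choose $N$ with $K(1-\sigma/3)^N<(1-\sigma/4)^N$. By Proposition~\ref{prop:all}, we can apply Proposition~\ref{prop:limit} with $r=1-\sigma/4$. Let $A$ be a finite symmetric $\delta$-net contained in $\cA$. It has the required rates and a positive $\rho$. The last coordinate of every point of $\cA$ has absolute value at most $\sqrt{\sigma_m}$. Hence
\[
\rho^2\le h\big((\zeros,e_m)\big)^2\le\sigma_m\le\sigma e^{-(m-1)/120}\le\sigma e^{-(d-5)/360}.\qedhere
\]
\end{proof}

Although we designed the instance around exact ties, it does not depend on them. By Proposition~\ref{prop:limit} and the continuity of $\rho$ at full rank, the exponential gap holds on an open set of instances.

\section{Discussion}

\subsection{Estimating $|\rho_A^-|$ from a Run}

Ramdas and Pe\~na \cite{RP16} ask for elementary algorithms that estimate $|\rho_A^-|$. The analogy with the power method suggests reading it off the observed linear rate. Theorem~\ref{thm:fast} shows that this estimate can be wrong by a factor $2^{\Omega(d)}$ from every starting point. The information lies in the early steps, as the following simple observation shows. A factor of order $\sqrt d$ can also be obtained by solving $2d$ linear programs, so its merit is only that the procedure is elementary.

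\begin{proposition}
Let $b_1,\dots,b_d$ be an orthonormal basis of $\lin(A)$. Run MP from each of $\pm b_1,\dots,\pm b_d$ until $\|w_t\|\le1/(2\sqrt d)$, and let $\hat\rho$ be the smallest $\nu_t$ observed. Each run takes at most $\lceil\rho^{-2}\ln(4d)\rceil$ steps, and $\rho\le\hat\rho\le4\sqrt d\,\rho$.
\end{proposition}
\begin{proof}
The step count and the left inequality follow from $\nu_t\ge\rho$. Some starting point has $u_*^\top w_0\ge1/\sqrt d$. Let $L$ be the length of its run up to the stopping time $t$. Then $\rho L\ge u_*^\top(w_0-w_t)\ge1/(2\sqrt d)$. The proof of Proposition~\ref{prop:basic}(2) gives $L\le2/\hat\rho$.
\end{proof}

\subsection{Summary}

Theorems~\ref{thm:converse} and~\ref{thm:fast} show that, over instances of rank $d\ge3$,
\[
\tfrac14\,e^{(d-5)/360}\ \le\ \sup_A\frac{1-q(A)}{\rho^2}\ \le\ 2^{28d+5}.
\]
In a fixed dimension, the affine margin therefore determines the linear rate of VNG up to a constant factor. In high dimension it does not. The guarantee of $O(\rho^{-2}\log(1/\epsilon))$ steps for accuracy $\epsilon$ can overstate the coefficient of $\log(1/\epsilon)$ by a factor $2^{\Omega(d)}$, for all runs at once. On such instances the small margin is paid for only during an initial phase, whose length does not depend on $\epsilon$.

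We have not tried to match the constants in the two exponents. Also, our instances come from a compactness argument, which gives no useful bound on the number of points. Whether the gap can be superpolynomial when $n$ is polynomial in $d$ remains open.

\end{document}
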